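\documentclass[aps,10pt,onecolumn,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\EP}{E_{\mathrm P}}
\newcommand{\EPr}{E_{\mathrm P}^{\infty}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sS}{\mathsf S}
\newcommand{\bS}{\bar{\mathsf S}}
\newcommand{\sE}{\mathsf E}
\newcommand{\sM}{\mathsf M}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
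\allowdisplaybreaks[2]

\begin{document}

\title{Entanglement of purification for two-qubit Werner states:
an interval of exact additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the regularized von Neumann entanglement of purification
of two-qubit Werner states $W(f)$ with singlet weight
$1/4\le f\le1/4+\Delta$, where $\Delta>0$ is a small absolute constant
that we do not compute. On this interval the canonical purification is
optimal for every number of copies, so the asymptotic preparation cost
equals the reflected entropy. The Werner family, recently shown to
violate additivity, thus also contains an interval of correlated
full-rank states for which collective preparation saves nothing. For
$1/4-\Delta\le f<1/4$ we do not prove additivity, but show that the
relative saving is $O(1/4-f)$. Both results follow from a sharp entropy
inequality for maximally mixed qubits with an arbitrary finite ancilla.
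\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two parties who cannot communicate need a shared resource to prepare
any correlated state, even a separable one. Terhal, Horodecki, Leung,
and DiVincenzo~\cite{THLD} showed that, with negligible communication,
the entanglement needed per copy is the regularization $\EPr$ of the
entanglement of purification $\EP$. This quantity also gives the cost
of simulating a channel on a known source without prior
entanglement~\cite{QRST}. Its definition optimizes over joint
purifications of arbitrarily many copies. Here we solve that
optimization for an interval of weakly correlated two-qubit Werner
states.

Few exact values of $\EPr$ are known. The standard examples are pure
states, perfectly correlated classical states~\cite{THLD}, and states
supported on the symmetric or antisymmetric subspace~\cite{CW}. In each
of them the cost is the entropy of one party. Additivity is known for
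further families at R\'enyi order two~\cite{FK}, but this does not
determine the von Neumann quantity.

For the Werner state $W(f)$ with singlet weight $f$, the natural
candidate is the canonical purification. Its entanglement $C(f)$ is the
reflected entropy~\cite{DF}, and numerical studies find it optimal for
one copy on both sides of the maximally mixed point
$f=1/4$~\cite{THLD,BJTU}. Baghali Khanian and Negari~\cite{KN} proved
this for $1/64\le f\le1/4$. Using the ensemble bound of Chen and
Winter~\cite{ChenWinter}, they also proved $\EPr(W(f))<C(f)$ for
$0<f<f_\ast\approx0.017$, and hence nonadditivity.

Their ensemble stops helping at $f_\ast$, which raises a converse
question. Does the collective advantage ever disappear, or can some
joint purification beat the canonical one for every correlated Werner
state? To rule out an advantage one needs a lower bound that is exact at
all block lengths, and the available bounds miss by a large factor. Put
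$t=(4f-1)/3$. As $t\to0$ we have $C(f)\sim\frac32t^2\ln(1/|t|)$ nats,
whereas the mutual-information bounds of Ref.~\cite{THLD} are $O(t^2)$.
The entropy compression inequality of Adesso and Fang~\cite{AF}, applied
to one pair at a time in the computational basis, gives the binary
entropy of $(1-\sqrt{1-t^2})/2$ as a lower bound. This is asymptotically
one third of $C(f)$.

We prove that the advantage does disappear. There is an absolute
constant $\Delta>0$ such that
\begin{equation}\label{eq:main}
 \EP\bigl(W(f)^{\otimes n}\bigr)=n\,C(f)
 \qquad\text{for all }n\ge1\text{ and }1/4\le f\le1/4+\Delta .
\end{equation}
The interval does not shrink with $n$, so $\EPr(W(f))=C(f)$ there. These
states are separable and have full rank, and for $f>1/4$ they are not
classical. On the other side of the maximally mixed point we obtain
$C(1/2-f)\le\EPr(W(f))\le C(f)$ for $1/4-\Delta\le f\le1/4$, and the two
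bounds agree up to a factor $1+O(1/4-f)$. The constant $\Delta$ produced
by the proof is very small, and we do not evaluate it.

The proof first replaces the correlation of each pair by a quantity that
depends on one party alone, the complement of a Wigner--Yanase skew
information~\cite{WY}. A related use of Cauchy--Schwarz appears in the
R\'enyi lower bound of Ref.~\cite{AFLR}. What remains is an entropy
inequality for $n$ qubits and an ancilla. Without an ancilla, sharp
inequalities of this type are due to Samorodnitsky~\cite{Sam} for bits
and Beigi~\cite{Beigi} for qubits. Our problem differs from theirs in
having an unrestricted ancilla and a fixed marginal on the qubits.

We remove one qubit at a time, as in Refs.~\cite{BDR,Beigi} and in
recent work on entanglement cost~\cite{Fang,AF}. Measuring the qubit is
not enough, because it leaves part of the canonical entanglement in the
ancilla. Instead, we form linear combinations of the blocks of the
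square root of the state and separate their positive and negative parts.
This isolates the ancillary qubit that purifies the removed one, and it
cannot increase the skew information of any other qubit. We control the
errors, uniformly in the dimension, with Hein\"avaara's tracial joint
spectral measure~\cite{Hein}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:remove}
constructs the removal step, and Section~\ref{sec:optimal} iterates it to
prove~\eqref{eq:main}. Section~\ref{sec:discussion} discusses what
remains open. The estimates for the removal step are proved in the
appendices.

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite dimensional and logarithms are natural. We
write $S$ and $H$ for the von Neumann and Shannon entropies, $D$ for
relative entropy, and $\mathsf u$ for a uniform distribution. The norm
$\norm\cdot$, the inner product $\langle\cdot,\cdot\rangle$, and $\dist$
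refer to the Hilbert--Schmidt structure. A Hermitian operator is
$X=X_+-X_-$, with $X_\pm\ge0$ and $X_+X_-=0$. The map $X\mapsto X_+$ is
the projection onto a convex cone, so it is $1$-Lipschitz. We put
\[
 s(x)=-x^2\ln x^2,\qquad \sS(X)=\Tr s(X),
\]
so that $S(\sigma)=\sS(\sqrt\sigma)$. The Pauli matrices are
$P_1,P_2,P_3$, and $P_0=I$.

\subsection{Purification and regularization}

The entanglement of purification and its regularization are~\cite{THLD}
\[
 \EP(\rho_{AB})=\inf_\psi S(\psi_{AA'}),\qquad
 \EPr(\rho)=\lim_{n\to\infty}\frac1n\EP(\rho^{\otimes n}),
\]
where $\ket\psi_{AA'BB'}$ ranges over all purifications of $\rho_{AB}$.
The canonical purification is the vectorization of $\sqrt\rho$. Its
entanglement is additive under tensor products, so it bounds both
quantities from above.

\subsection{Werner states and the canonical curve}

The two-qubit Werner states~\cite{Werner} are
\[
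 W(f)=f\proj{\Psi^-}+\frac{1-f}3\bigl(I-\proj{\Psi^-}\bigr),
\]
where $\ket{\Psi^-}$ is the singlet. Every two-qubit state with singlet
weight $f$ satisfies
\begin{equation}\label{eq:t}
 t:=\frac{4f-1}3=-\frac13\sum_{j=1}^3\langle P_j\otimes P_j\rangle .
\end{equation}
The canonical purification of $W(f)$ has Schmidt amplitudes
$(a,b,b,b)$ across $AA':BB'$, with~\cite[Appendix~A]{KN}
\[
 a=\tfrac12\bigl(\sqrt f+\sqrt{3(1-f)}\bigr),\qquad
 b=\tfrac12\bigl|\sqrt f-\sqrt{(1-f)/3}\bigr| .
\]
Thus $C(f)=H(a^2,b^2,b^2,b^2)$, and
\begin{equation}\label{eq:tab}
 |t|=2ab+2b^2\quad(f\ge1/4),\qquad |t|=2ab-2b^2\quad(f\le1/4).
\end{equation}
For $0\le t\le1$ define the canonical curve and its tangent lines by
\[
 c(t)=C\Bigl(\frac{1+3t}4\Bigr),\qquad \ell_t(x)=c(t)+c'(t)(x-t).
\]
The ratio $z=b/a$ increases from $0$ to $1$ with $t$, and
differentiation gives
\begin{equation}\label{eq:cprime}
 c'(t)=\frac{6z\ln(1/z)}{(1-z)(1+3z)} .
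\end{equation}
Hence $c$ is increasing, $c(0)=c'(0)=0$, and $c$ is convex near $0$.

\subsection{Affinity}

Let $X$ be Hermitian on $AR$, where $A$ is a qubit. Its components and
its twirl are
\[
 X_{[j]}=\frac{\Tr_A(P_jX)}{\sqrt2},\qquad
 X=\sum_{j=0}^3\frac{P_j\otimes X_{[j]}}{\sqrt2},\qquad
 \sE X=\frac14\sum_{j=0}^3P_jXP_j=\frac I2\otimes\Tr_AX .
\]
The map $\sE$ is an orthogonal projection. The \emph{affinity} of $A$ is
the quadratic form
\begin{equation}\label{eq:tau}
 \tau(X)=\frac13\sum_{j=1}^3\Tr(XP_jXP_j)
 =\frac{4\norm{\sE X}^2-\norm X^2}3 .
\end{equation}
It obeys $|\tau(X)|\le\norm X^2$. For a state $\sigma$, the number
$\tau(\sqrt\sigma)\in[0,1]$ is one minus the mean skew information of
the Pauli matrices. When there are several qubits, $\tau_i$ denotes the
affinity of the $i$th.

\section{Removing one qubit}\label{sec:remove}

In this section $\sigma$ is a state on $AR$, with $A$ a qubit, and
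$Z=\sqrt\sigma$. We assume $\dim R\ge4\rank\sigma_R$, which can be
arranged by adding unused dimensions. The aim is to replace $\sigma$ by
an ensemble of lower entropy without reducing any affinity inside $R$.

\subsection{Splittings}

Consider finite lists of Hermitian operators, each acting on $R$ or on
$AR$. A list $(V_y)$ is a \emph{splitting} of a list $(X_i)$ if
\begin{equation}\label{eq:split}
 \sum_y\Tr(V_y^2O)=\sum_i\Tr(X_i^2O),\qquad
 \sum_y\Tr(V_yPV_yP)\ge\sum_i\Tr(X_iPX_iP)
\end{equation}
for every operator $O$ and every Hermitian unitary $P$ on $R$.
Splittings can be composed and can be applied to part of a list. They
need not be physical operations.

We use the six-outcome measurement on $A$ with effects
$F_m=(I\pm P_j)/6$, $j=1,2,3$. For $X\ge0$ put
$\sM_mX=(\Tr_AF_mX^2)^{1/2}$.

\begin{lemma}\label{lem:moves}
The following moves are splittings:
(i) passing between an operator on $AR$ and its components, or applying a
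real linear isometry to a list of operators on the same space;
(ii) $X\mapsto(X_+,X_-)$;
(iii) $X\mapsto(\sM_mX)_m$ for $X\ge0$ on $AR$.
\end{lemma}

\begin{proof}
The first condition in~\eqref{eq:split} is immediate in each case. For
(i), the second holds with equality. For (ii), its two sides differ by
$2\Tr(X_+PX_-P)\ge0$. This is the contraction property used in
Refs.~\cite{BDR,Beigi}. For (iii), recall that
$\Tr\sqrt\omega\sqrt{\omega'}$ does not decrease under a
channel~\cite{Petz}. Apply this to $\omega=X^2$, $\omega'=PX^2P$, and
the channel that measures $A$.
\end{proof}

A splitting of $Z$ into positive operators defines probabilities
$\pi_y=\norm{V_y}^2$ and states $\sigma_y=V_y^2/\pi_y$; terms with
$\pi_y=0$ are omitted from averages. Conditioning on $y$ can bias the
remaining qubits, and we must account for this. For a POVM $G=(G_k)$ on
$R$, put
\[
 p_k=\Tr(G_k\sigma),\qquad p_{mk}=\Tr[(F_m\otimes G_k)\sigma],\qquad
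 \pi_{yk}=\Tr(G_kV_y^2),
\]
and define
\begin{equation}\label{eq:Rchi}
 \cR(G)=\sum_{m,k}p_{mk}\ln\frac{6p_{mk}}{p_k},\qquad
 \chi(G)=\sum_{y,k}\pi_{yk}\ln\frac{\pi_{yk}}{\pi_yp_k}.
\end{equation}
The first quantity measures the bias of $A$ given $k$. Since
$\sum_y\pi_{yk}=p_k$, the second is the mutual information of $y$ and
$k$.

\subsection{Reference operators}

Identify a subspace of $R$ with $\tilde A\otimes R'$, where $\tilde A$
is a qubit. Let $\tilde P_j$ be the transpose of $P_j$ acting on
$\tilde A$, and let $\Phi=\frac14\sum_{j=0}^3P_j\otimes\tilde P_j$ be the
maximally entangled projector on $A\tilde A$. Let $\cM$ be the set of
operators
\begin{equation}\label{eq:M}
 \bigl(x\Phi+y(I-\Phi)\bigr)\otimes J,\qquad x,y\ge0,\quad J\ge0
 \text{ on }R',
\end{equation}
extended by zero, over all such identifications. Let $\cM_0$ be the
subset with $y=0$. Both are closed cones. The affinity of~\eqref{eq:M}
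is $(2xy+2y^2)\norm J^2$.

The next lemma shows that measuring $A$ gains a definite amount away
from $\cM_0$.

\begin{lemma}\label{lem:measure}
If $X\ge0$ on $AR$ and $\dim R\ge2\rank X$, then
\[
 \cI(X):=\sS(X)-\sum_m\sS(\sM_mX)+\norm X^2\ln6
 \ge\frac1{72}\dist(X,\cM_0)^2 .
\]
If $\norm X=1$, then also $\cI(X)\ge D(\pi\Vert\mathsf u)$, where
$\pi_m=\norm{\sM_mX}^2$.
\end{lemma}

\begin{proof}
By homogeneity take $\norm X=1$. Vectorize $X$ to a pure state $\omega$
on $ARE$, and put $\omega_m=\Tr_A(F_m\omega_{AE})$. Each $F_m$ has rank
one, so $\omega_m$ and $(\sM_mX)^2$ have the same nonzero spectrum.
Therefore
\[
 \cI(X)=D\Bigl(\bigoplus_m\omega_m\Big\Vert\bigoplus_m\omega_E/6\Bigr).
\]
Tracing out $E$ proves the second claim. For the first, prepare the state
$3F_m$ on $A$ for outcome $m$. The two arguments become
$\frac13\omega_{AE}+\frac23\omega'$ and $\omega'=\frac I2\otimes\omega_E$.
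Now apply a measurement that attains the root fidelity $\mathcal F$ of
$\omega_{AE}$ and $\omega'$~\cite{FC}, with outcome distributions $u$ and
$v$. Data processing gives
\[
 \cI(X)\ge\sum_i\Bigl(\sqrt{\tfrac13u_i+\tfrac23v_i}-\sqrt{v_i}\Bigr)^2
 \ge\frac1{36}\sum_i(\sqrt{u_i}-\sqrt{v_i})^2=\frac{2-2\mathcal F}{36}.
\]
Since $\rank\omega'\le\dim R$, Uhlmann's theorem~\cite{Uhlmann} gives a
purification of $\omega'$ on $ARE$ whose coefficient matrix $X'$
satisfies $\norm{X-X'}^2=2-2\mathcal F$. As $\omega'$ is a product with
$A$ maximally mixed, $(X'X'^\dagger)^{1/2}\in\cM_0$. The
Araki--Yamagami inequality~\cite{AY},
$\norm{X-(X'X'^\dagger)^{1/2}}\le\sqrt2\,\norm{X-X'}$, completes the
proof.
\end{proof}

\subsection{A splitting that is exact on reference operators}
\label{sec:construction}

Let $0<\theta\le1/2$, let $\kappa>0$ be smaller than a suitable absolute
constant, and put $\Lambda=\ln(1/\kappa)$. From here on, $K$ and
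$O(\cdot)$ denote absolute constants. They do not depend on $\theta$,
$\kappa$, the state, the POVM, or any dimension.

Suppose that $\dist(Z,\cM_0)\le\kappa^2$. Let $Z^\circ$ be a point of
$\cM$ nearest to $Z$, and put
\[
 \xi=Z-Z^\circ,\qquad\delta=\norm\xi\le\kappa^2,\qquad
 t^\circ=\tau(Z^\circ)/\norm{Z^\circ}^2 .
\]
The affinity vanishes on $\cM_0$, which is within $2\kappa^2$ of
$Z^\circ$. Hence $t^\circ=O(\kappa^2)$, and $y/x=O(\kappa^2)$
in~\eqref{eq:M}. After rescaling $J$,
\begin{equation}\label{eq:Z0}
 Z^\circ=\bigl(r_0\Phi+\epsilon(I-\Phi)\bigr)\otimes J,\qquad
 r_0=4-3\epsilon,\qquad 0\le\epsilon=O(\kappa^2).
\end{equation}
Let $\cV$ be the real span of the orthogonal operators $\Phi\otimes J$
and $(I-\Phi)\otimes J$. Both have nonnegative inner product with $Z$,
so the projection of $Z$ onto $\cV$ lies in $\cM$ and must equal
$Z^\circ$. Since $\sE$ preserves $\cV$,
\begin{equation}\label{eq:orth}
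 \xi\perp\cV,\qquad\sE\xi\perp\cV,\qquad\norm{Z^\circ}^2=1-\delta^2 .
\end{equation}

Define
\[
 T=\sE Z,\quad L=Z-T,\quad Y=Z-\kappa T,\qquad
 \gamma=4\kappa+\kappa^2,\quad w=1-\gamma,\quad
 \lambda=\sqrt{1-w(1-\kappa)^2}.
\]
We split $Z$ in three stages, each made of moves from
Lemma~\ref{lem:moves}.
\begin{enumerate}
\item Replace $Z$ by
$\sqrt w\,Y_+$, $\sqrt w\,Y_-$, $\lambda T$, $2\sqrt\kappa\,L$, and
$\kappa L$.
\item Replace $\sqrt w\,Y_+$ by $\sqrt{w(1-\theta)}\,Y_+$ and the six
operators $\sqrt{w\theta}\,\sM_mY_+$. These are the seven \emph{main
outputs}.
\item Separate $Y_-$ into $\sE Y_-$ and $Y_--\sE Y_-$, and group the
remaining operators into three pairs,
\begin{equation}\label{eq:pairs}
 (X,X')=(\lambda T,\,2\sqrt\kappa\,L),\quad
 (\sqrt w\,\sE Y_-,\,\kappa L),\quad
 \bigl(0,\,\sqrt w\,(Y_--\sE Y_-)\bigr).
\end{equation}
Replace each pair by the positive and negative parts of the six operators
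$X_{[0]}/\sqrt6\pm X'_{[j]}/\sqrt2$, $j=1,2,3$. These are the $36$
\emph{side outputs}.
\end{enumerate}
Write $V_y$ for the outputs. A superscript $\circ$ marks the result of
the same formula applied to $Z^\circ$, and we put
$q_y=\norm{V_y^\circ}^2/\norm{Z^\circ}^2$. These numbers sum to one.

Because $\epsilon<\kappa$, the sign of $Y^\circ$ separates the two
terms of~\eqref{eq:Z0}:
\[
 Y_+^\circ=(r_0-\kappa)\,\Phi\otimes J,\qquad
 Y_-^\circ=(\kappa-\epsilon)(I-\Phi)\otimes J .
\]
The reference pairs are $X^\circ=u\,I\otimes J$ and
$X'^\circ=v\,(4\Phi-I)\otimes J$. Up to factors $1+O(\kappa)$,
\begin{equation}\label{eq:uv}
 (u,v)=\sqrt\kappa\,(\sqrt6,2),\qquad\kappa\,(3/4,1),\qquad
 \kappa\,(0,-1/4).
\end{equation}
The combinations in stage~3 are then
$(u/\sqrt3\pm v\tilde P_j)\otimes J$, with $u/\sqrt3<|v|$. It follows
that \emph{every $V_y^\circ$ is a positive multiple of a rank-one
projector tensored with $J$}. On the normalized reference state, the
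splitting therefore lowers the entropy by exactly $c(t^\circ)$. The side
outputs have $\kappa^2/K\le q_y\le K\kappa$.

The next two lemmas extend this from $Z^\circ$ to $Z$. They involve a
number $N\ge0$, defined in~\eqref{eq:N}, which measures the part of the
deviation $\xi$ that affects $Y_-$.

\begin{lemma}\label{lem:drop}
If $\dist(Z,\cM_0)\le\kappa^2$, the splitting above satisfies
\[
 S(\sigma)-\sum_y\pi_yS(\sigma_y)+D(\pi\Vert q)
 \ge(1-\delta^2)\,c(t^\circ)+\Bigl(\frac\Lambda4-K\Bigr)N
 +\Bigl(\frac\theta{600}-K\sqrt\kappa\,\Lambda\Bigr)\delta^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:leak}
Under the same assumption, every POVM $G$ on $R$ satisfies
\[
 D(\pi\Vert q)\le K(\theta+\kappa)\,\cR(G)+KN,\qquad
 \chi(G)\le K(\theta+\kappa\Lambda)\,\cR(G)+K\Lambda N .
\]
\end{lemma}

Appendices~\ref{app:drop} and~\ref{app:leak} prove these lemmas.
Stage~1 supplies the gain $\Lambda N/4$, stage~2 supplies
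$\theta\delta^2/600$, and stage~3 loses at most $KN$. The label $y$
carries little information because most of the weight goes to a single
output.

\subsection{The one-qubit bound}

\begin{proposition}\label{prop:step}
There are absolute constants $\mu,\eta\in(0,1)$ with the following
property. Let $\ell$ be a nondecreasing affine function with
$\ell\le\min\{c,\eta\}$ on $[0,1]$. For every state $\sigma$ on $AR$ with
$\dim R\ge4\rank\sigma_R$, there is a splitting of $\sqrt\sigma$ into
positive operators such that, for every POVM $G$ on $R$,
\begin{equation}\label{eq:step}
 S(\sigma)-\sum_y\pi_yS(\sigma_y)+\mu\bigl[\cR(G)-\chi(G)\bigr]
 \ge\ell\bigl(\tau(\sqrt\sigma)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
First suppose $\dist(Z,\cM_0)\le\kappa^2$. By Lemmas~\ref{lem:drop}
and~\ref{lem:leak}, there is a fixed absolute $K\ge1$ such that, for
$0<\mu<1$, the left side of~\eqref{eq:step} is at least
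\[
 (1-\delta^2)c(t^\circ)
 +\Bigl(\frac\Lambda4-K\mu\Lambda-K\Bigr)N
 +\Bigl(\frac\theta{600}-K\sqrt\kappa\,\Lambda\Bigr)\delta^2
 +(\mu-K\theta-K\kappa\Lambda)\,\cR(G).
\]
Choose $\mu=1/(8K)$ and $\theta=\mu/(2K)$. Then fix $\kappa$ so small
that the coefficients of $N$ and $\cR(G)$ are nonnegative and
$K\sqrt\kappa\,\Lambda\le\theta/1200$. Put
$\eta=\min\{\theta/1200,\ \mu\kappa^4/72\}$. By~\eqref{eq:tau}
and~\eqref{eq:orth},
\[
 \tau(Z)=\tau(Z^\circ)+\tau(\xi)\le(1-\delta^2)t^\circ+\delta^2 .
\]
Thus $\ell(\tau(Z))\le(1-\delta^2)c(t^\circ)+\eta\delta^2$, which
proves~\eqref{eq:step} in this case.

If $\dist(Z,\cM_0)>\kappa^2$, use the splitting $(\sM_mZ)_m$. The entropy
decreases by $\cI(Z)-D(\pi\Vert\mathsf u)$, and
$\cR(G)-\chi(G)=D(\pi\Vert\mathsf u)$. Since $\rank Z\le2\rank\sigma_R$,
Lemma~\ref{lem:measure} applies, and the left side of~\eqref{eq:step} is
\[
 \cI(Z)-(1-\mu)D(\pi\Vert\mathsf u)\ge\mu\,\cI(Z)\ge\mu\kappa^4/72
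 \ge\eta\ge\ell(\tau(Z)).\qedhere
\]
\end{proof}

\section{Optimality of the canonical purification for many copies}
\label{sec:optimal}

\subsection{An entropy inequality with an arbitrary ancilla}

When Proposition~\ref{prop:step} is iterated, the terms $\cR-\chi$
telescope. Their total is the initial bias of the qubits, which is zero
if the qubits are maximally mixed.

\begin{proposition}\label{prop:entropy}
There is an absolute constant $t_\star\in(0,1/3)$ such that the following
holds for all $n$ and all $t_1,\dots,t_n\in[0,t_\star]$. If $\sigma$ is a
state on qubits $A_1,\dots,A_n$ and a finite ancilla $A'$, and
$\sigma_{A_1\cdots A_n}=I/2^n$, then
\begin{equation}\label{eq:entropy}
 S(\sigma)\ge\sum_{i=1}^n\ell_{t_i}\bigl(\tau_i(\sqrt\sigma)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:cprime}, $c$ is convex on some interval $[0,\bar t\,]$, and
$\ell_t(1)\to0$ as $t\to0$. Choose $0<t_\star<\min\{\bar t,1/3\}$ so that
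$\ell_t(1)\le\min\{\eta,c(\bar t)\}$ for all $t\le t_\star$. For these
$t$, we have $\ell_t\le c$ on $[0,\bar t\,]$ by convexity and on
$[\bar t,1]$ by monotonicity. So Proposition~\ref{prop:step} applies to
$\ell_t$.

Let $\Gamma_n(\sigma)$ be the relative entropy, with respect to the
uniform distribution, of the outcomes of measuring $(F_m)$ on each of the
$n$ qubits. We prove by induction that every state, with any marginal
and any finite ancilla, satisfies
\begin{equation}\label{eq:induct}
 S(\sigma)+\mu\,\Gamma_n(\sigma)
 \ge\sum_{i=1}^n\ell_{t_i}\bigl(\tau_i(\sqrt\sigma)\bigr).
\end{equation}
For $n=0$ this is $S(\sigma)\ge0$. For $n\ge1$, take $A=A_1$ and
$R=A_2\cdots A_nA'$, enlarging $A'$ by unused dimensions as needed. Let
$G$ be the product measurement on $A_2\cdots A_n$, and use the splitting
of Proposition~\ref{prop:step}. For an output acting on $AR$, count $A_1$
as part of the ancilla. With $p=(p_k)$, the chain rule gives
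\[
 \Gamma_n(\sigma)=\cR(G)+D(p\Vert\mathsf u),\qquad
 \sum_y\pi_y\Gamma_{n-1}(\sigma_y)=\chi(G)+D(p\Vert\mathsf u).
\]
Therefore~\eqref{eq:step} reads
\[
 S(\sigma)+\mu\Gamma_n(\sigma)\ge\ell_{t_1}\bigl(\tau_1(\sqrt\sigma)\bigr)
 +\sum_y\pi_y\bigl[S(\sigma_y)+\mu\Gamma_{n-1}(\sigma_y)\bigr].
\]
Apply the induction hypothesis to each $\sigma_y$. For $i\ge2$,
\eqref{eq:split} gives
$\sum_y\pi_y\tau_i(\sqrt{\sigma_y})\ge\tau_i(\sqrt\sigma)$, and
$\ell_{t_i}$ is affine and nondecreasing. This proves~\eqref{eq:induct}.
A maximally mixed marginal has $\Gamma_n(\sigma)=0$.
\end{proof}

\subsection{The regularized optimum}

\begin{theorem}\label{thm:main}
Let $\Delta=3t_\star/4$. Let $\rho$ be a state on $n$ qubit pairs
$A_iB_i$ with $\rho_{A_1\cdots A_n}=\rho_{B_1\cdots B_n}=I/2^n$. Suppose
that the singlet weight $f_i$ of each pair satisfies
$|f_i-1/4|\le\Delta$. Then
\begin{equation}\label{eq:general}
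 \EP(\rho)\ge\sum_{i=1}^nC\bigl(\tfrac14+|f_i-\tfrac14|\bigr).
\end{equation}
In particular, for $f,f_1,\dots,f_n\in[1/4,\,1/4+\Delta]$,
\begin{equation}\label{eq:exact}
 \EP\Bigl(\bigotimes_{i=1}^nW(f_i)\Bigr)=\sum_{i=1}^nC(f_i),\qquad
 \EPr(W(f))=\EP(W(f))=C(f).
\end{equation}
For $1/4-\Delta\le f\le1/4$,
\begin{equation}\label{eq:below}
 \bigl(1-O(\tfrac14-f)\bigr)C(f)\le C(\tfrac12-f)\le\EPr(W(f))\le C(f).
\end{equation}
\end{theorem}

\begin{proof}
Take any purification of $\rho$. Let $\sigma$ and $\sigma'$ be the
marginals of the two parties, including their ancillas, and let
$\lambda_k$ be the Schmidt probabilities. For observables $P$ and $P'$ of
the two parties, written in the Schmidt bases,
\[
 |\langle P\otimes P'\rangle|
 =\Bigl|\sum_{k,l}\sqrt{\lambda_k\lambda_l}\,P_{kl}P'_{kl}\Bigr|
 \le\tfrac12\Tr(\sqrt\sigma P\sqrt\sigma P)
 +\tfrac12\Tr(\sqrt{\sigma'}P'\sqrt{\sigma'}P').
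\]
Put $t_i=|4f_i-1|/3\le t_\star$. By~\eqref{eq:t},
\begin{equation}\label{eq:CS}
 t_i\le\tfrac12\bigl[\tau_i(\sqrt\sigma)+\tau_i(\sqrt{\sigma'})\bigr].
\end{equation}
Average~\eqref{eq:entropy} for $\sigma$ and $\sigma'$. Since
$S(\sigma)=S(\sigma')$, this gives
$S(\sigma)\ge\sum_i\ell_{t_i}(t_i)=\sum_ic(t_i)$, which
is~\eqref{eq:general}. Canonical purifications supply the upper bounds
in~\eqref{eq:exact} and~\eqref{eq:below}. Finally,~\eqref{eq:tab} gives
$b=\frac12|t|\,(1+O(|t|))$ on either side of $f=1/4$, so
$C(1/2-f)=(1+O(|t|))\,C(f)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Together with Ref.~\cite{KN}, Theorem~\ref{thm:main} shows that separable
two-qubit Werner states include both behaviors. On $[1/64,f_\ast)$ the
canonical purification is optimal for one copy and loses to a joint
purification. On $[1/4,1/4+\Delta]$ it is optimal for any number of
copies. The lower bound uses only the two local marginals and the singlet
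weights, so correlations between different pairs cannot lower the cost
while these data are fixed.

On both sides of $f=1/4$, the theorem gives
$\EPr(W(f))\sim\frac32t^2\ln(1/|t|)$ as $t\to0$. The mutual information
is asymptotic to $\frac32t^2$, so the logarithmic excess of the canonical
cost survives regularization with its full coefficient. For $t\ge0$,
$W(f)$ is equivalent under a local unitary to the Choi state of the
depolarizing channel $\omega\mapsto t\omega+(1-t)I/2$. Simulating this
channel on a maximally mixed source without prior entanglement therefore
takes $c(t)/\ln2$ qubits per use when $0\le t\le t_\star$~\cite{QRST}.

The result has two main limitations. First, $\kappa$ is exponentially
small in the constants of the appendices, so $\Delta$ says nothing about
where additivity actually ends. It must end before $f=1$, since $C(f)$
eventually exceeds $\ln2$. Second, for $f<1/4$ the canonical purification
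has affinity $2ab+2b^2$ but correlation $2ab-2b^2$, so~\eqref{eq:CS} is
not tight. Exact additivity just below $f=1/4$ remains open. We also do
not know whether~\eqref{eq:exact} extends to products with an arbitrary
second state, or to higher local dimensions. Stage~3 uses the fact that
an indefinite $2\times2$ matrix has positive and negative parts of rank
one.

\appendix
\numberwithin{equation}{section}

\section{Estimates for pairs of Hermitian operators}\label{app:pair}

\subsection{The tracial joint spectral measure}

We use the following case of Hein\"avaara's theorem
\cite[Theorem~1.4]{Hein}. For Hermitian matrices $X,X'$ there is a
positive measure $\mathfrak m$ on $\mathbb R^2$ such that, for all real
$a,b$ and all $p>0$,
\[
 \Tr(aX+bX')_+^p=p(p+1)\int(ax+by)_+^p\,d\mathfrak m(x,y).
\]
Weight $\mathfrak m$ by $6(x^2+y^2)$ and project it radially to the unit
circle. This gives a finite positive measure $\nu=\nu_{X,X'}$. The
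identity at $p=2$ and its derivative in $p$ give
\begin{align}
 \norm{(aX+bX')_+}^2&=\int(ax+by)_+^2\,d\nu,\label{eq:P1}\\
 \sS(aX+bX')&=\int s(ax+by)\,d\nu+Q_{11}a^2+2Q_{12}ab+Q_{22}b^2 .
 \label{eq:P2}
\end{align}
The numbers $Q_{ij}$ depend on the pair and will always cancel.
Differentiating~\eqref{eq:P1} in $(a,b)$ shows that $\nu$ also computes
the inner product of $(aX+bX')_+$ with any linear combination of $X$ and
$X'$. Since $s$ is $C^1$, differentiating~\eqref{eq:P2} gives
\begin{equation}\label{eq:P3}
 \Tr X's'(X)=\int y\,s'(x)\,d\nu+2Q_{12},\qquad
 \Tr Xs'(X')=\int x\,s'(y)\,d\nu+2Q_{12}.
\end{equation}

\subsection{Expansion about a commuting pair}

Let $X^\circ=\sum_ix_iJ_i$ and $X'^\circ=\sum_iy_iJ_i$, where the
$J_i\ge0$ have orthogonal supports and $(x_i,y_i)\ne0$. We extend
functions on the circle to be positively homogeneous of degree two. For
this pair, \eqref{eq:P1} and~\eqref{eq:P2} hold with the atomic measure
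$\nu^\circ$ defined by
$\int\varphi\,d\nu^\circ=\sum_i\varphi(x_i,y_i)\norm{J_i}^2$.

\begin{lemma}\label{lem:expand}
Let $\Omega$ be the union of the open arcs of radius $\omega>0$ about the
directions of the $(x_i,y_i)$, and suppose $\Omega\cap(-\Omega)=\emptyset$.
Let $\varphi$ be measurable on the circle and $C^3$ on $\Omega$, with
$\sup|\varphi|\le M$ and $\norm\varphi_{C^3(\Omega)}\le M$. Then for all
Hermitian $X,X'$,
\begin{multline}\label{eq:expand}
 \Bigl|\int\varphi\,d(\nu_{X,X'}-\nu^\circ)
 -\sum_i\bigl\langle J_i,\ \partial_x\varphi(x_i,y_i)(X-X^\circ)
 +\partial_y\varphi(x_i,y_i)(X'-X'^\circ)\bigr\rangle\Bigr|\\
 \le K_\omega M\bigl(\norm{X-X^\circ}^2+\norm{X'-X'^\circ}^2\bigr),
\end{multline}
where $K_\omega$ depends only on $\omega$.
\end{lemma}

\begin{proof}
Write $\mathcal E(\varphi)$ for the expression inside the absolute value
and $\varrho^2$ for the sum of squared norms. The functional $\mathcal E$
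is linear, and $\mathcal E(x^2+y^2)=\varrho^2$. If
$\varphi=(ax+by)_+^2$ with $a^2+b^2=1$, then by~\eqref{eq:P1}
$\mathcal E(\varphi)$ is a first-order Taylor remainder of
$V\mapsto\norm{V_+}^2$. The gradient $2V_+$ is $2$-Lipschitz, so
$|\mathcal E(\varphi)|\le\varrho^2$.

Let $o$ be a $C^3$ function of the angle with
$o(\vartheta+\pi)=-o(\vartheta)$. Integration by parts gives
\[
 o(\vartheta)=\frac14\int_0^{2\pi}[\sin(\vartheta-\phi)]_+^2\,
 (o'''+4o')(\phi)\,d\phi ,
\]
so $|\mathcal E(o)|\le K\norm o_{C^3}\varrho^2$.

Choose a smooth cutoff $0\le g\le1$, supported in $\Omega$ and equal to
one near the given directions, with derivatives bounded in terms of
$\omega$. Put $k=g\cdot(\varphi-M)\le0$. The function
$\hat\varphi(\vartheta)=M+k(\vartheta)-k(\vartheta+\pi)$ is a constant
plus a $C^3$ function of the type just considered. It is at least
$\varphi$ everywhere and equals $\varphi$ near the given directions.
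Positivity of $\nu$ gives
$\mathcal E(\varphi)\le\mathcal E(\hat\varphi)\le K_\omega M\varrho^2$.
Apply the same argument to $-\varphi$.
\end{proof}

In each use below, the directions converge as $\kappa\to0$ to a fixed set
with no opposite pair. We may therefore take $\omega$ to be an absolute
constant.

\section{Proof of Lemma~\ref{lem:drop}}\label{app:drop}

For each operator $V$ in the construction, put
\[
 \bS(V)=\sS(V)+\norm V^2\ln\norm{V^\circ}^2 ,
\]
omitting operators that are identically zero. Then $\bS(aV)=a^2\bS(V)$.
The \emph{drop} of a step is the sum of $\bS$ over its inputs minus the
sum over its outputs. The total drop is
\[
 \bS(Z)-\sum_y\bS(V_y)=S(\sigma)-\sum_y\pi_yS(\sigma_y)+D(\pi\Vert q).
\]
By Section~\ref{sec:construction}, its value at $Z^\circ$ is
$(1-\delta^2)c(t^\circ)$. Let $\mathcal D_i$ be the drop of stage $i$
minus its value at $Z^\circ$. The lemma is the sum of the three bounds
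\begin{equation}\label{eq:three}
 \mathcal D_1\ge\frac\Lambda4N-K\sqrt\kappa\,\Lambda\delta^2,\qquad
 \mathcal D_2\ge\frac\theta{600}\delta^2-KN,\qquad
 \mathcal D_3\ge-KN .
\end{equation}

\subsection{The square root and its twirl}

Both $Z$ and $4T-Z=\sum_{j\ge1}P_jZP_j$ are positive. By~\eqref{eq:P1},
$\nu_{Z,T}$ is carried by the arc $0\le x\le4y$. Weight it by $y^2$ and
use the coordinate $r=x/y$. We obtain a measure $\nu$ on $[0,4]$ for which
\eqref{eq:P1} and~\eqref{eq:P2} hold with $(x,y)=(r,1)$ and new constants
$Q_{ij}$. The reference measure $\nu^\circ$ has mass $3\norm J^2$ at
$\epsilon$ and mass $\norm J^2$ at $r_0$.

Put $d(r)=r-\epsilon$ on $[0,2)$ and $d(r)=r-r_0$ on $[2,4]$. Given a
function $\varphi$, define $\varphi^\flat$ by subtracting its tangent at
$\epsilon$ on $[0,2)$ and its tangent at $r_0$ on $[2,4]$. Apply
Lemma~\ref{lem:expand} to $d^2$ and to the piecewise affine function
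$\varphi-\varphi^\flat$, each continued to $[-1,5]$ by the same formulas
and set to zero elsewhere on the circle. The linear terms vanish
by~\eqref{eq:orth}. Hence
\begin{equation}\label{eq:flat}
 \int d(r)^2\,d\nu\le K\delta^2,\qquad
 \int\varphi\,d(\nu-\nu^\circ)=\int\varphi^\flat\,d\nu+O(M\delta^2),
\end{equation}
where $M$ bounds $|\varphi|$ and $|\varphi'|$ at $\epsilon$ and $r_0$.
Define
\begin{equation}\label{eq:N}
 h=\min\{d^2,\kappa|d|\},\qquad
 N=\int_{[0,\sqrt\kappa]}h\,d\nu+\sqrt\kappa\,\delta^2 .
\end{equation}
Since $h\le2\sqrt\kappa\,d^2$ on $(\sqrt\kappa,2)$, we have
$\int_{[0,2)}h\,d\nu\le KN$.

We next compare $Y_+$ with a linear function of $Z$. Put
\begin{equation}\label{eq:U}
 \alpha=\frac{r_0-\kappa}{r_0-\epsilon},\qquad U=\alpha(Z-\epsilon T),
 \qquad\Theta=Y_+-U,\qquad e(r)=(r-\kappa)_+-\alpha(r-\epsilon).
\end{equation}
The function $e$ vanishes at $\epsilon$ and $r_0$, so $\Theta^\circ=0$. It
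satisfies $|e|\le\min\{|d|,\kappa\}$ on $[0,2)$ and $|e|\le\kappa|d|$ on
$[2,4]$. Therefore
\begin{equation}\label{eq:Theta}
 \norm\Theta^2=\int e^2\,d\nu\le KN .
\end{equation}
Let $V$ be $Z$ or $T$, and correspondingly $v(r)=r$ or $1$. Then
$\langle\Theta,V\rangle=\int ev\,d\nu$, and
\[
 |(ev)^\flat|\le2(r-\kappa)_+\mathbf 1_{r<2}+d^2,\qquad
 \kappa(r-\kappa)_+\le h\quad\text{on }[0,2).
\]
So~\eqref{eq:flat} gives $\kappa|\langle\Theta,V\rangle|\le KN$. Replacing
$V$ by $V^\circ$ changes this by at most $\kappa\norm\Theta\delta\le KN$.
The operators $Z^\circ,T^\circ$ form a basis of $\cV$ whose Gram matrix
has bounded inverse. Thus $\kappa\norm{\Pi\Theta}\le KN$, where $\Pi$ is
the orthogonal projection onto $\cV$.

Finally, $Y_-=\Theta+(\alpha-1)Z+(\kappa-\alpha\epsilon)T$, and both
coefficients are $O(\kappa)$. With~\eqref{eq:orth}, this gives
\begin{equation}\label{eq:Yminus}
 \norm{Y_--Y_-^\circ}^2+\kappa\norm{\Pi(Y_--Y_-^\circ)}\le KN .
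\end{equation}

\subsection{The first stage}

Write~\eqref{eq:P2} in the basis $(T,L)$, represented by $(1,r-1)$. Since
$\Tr_AL=0$, both $\Tr Ls'(T)$ and
$\int(r-1)\,d\nu=\langle T,L\rangle$ vanish. So $Q_{12}=0$
by~\eqref{eq:P3}. The diagonal terms cancel in the drop, because
$w(1-\kappa)^2+\lambda^2=w+\gamma=1$. The squared norms of
$Z^\circ,Y_+^\circ,Y_-^\circ,L^\circ$, divided by $\norm{T^\circ}^2$, are
\[
 n_Z=4+O(\kappa),\qquad n_+=4+O(\kappa),\qquad
 n_-=\tfrac34(\kappa-\epsilon)^2,\qquad n_L=3(1-\epsilon)^2 .
\]
The common term $\ln\norm{T^\circ}^2$ cancels because the total squared
norm is conserved. Hence the drop is $\int(w\varphi_1+\varphi_2)\,d\nu$,
where
\begin{align*}
 \varphi_1&=s(r)-s(r-\kappa)+(\kappa-r)_+^2\ln(n_+/n_-),\\
 \varphi_2&=\gamma\bigl[s(r)-s(r-1)-(r-1)^2\ln n_L\bigr]
 +r^2\ln n_Z-w(r-\kappa)^2\ln n_+ .
\end{align*}
These functions and their first derivatives are $O(\kappa\Lambda)$ on
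$[0,4]$.

The polynomial part of $\varphi_2$ has coefficients $O(\kappa)$. Also
$s''\ge-K$ on $(0,4]$, and $s(r-1)$ is bounded and is smooth near $0$ and
$4$. Thus $\varphi_2^\flat\ge-K\kappa d^2$.

The derivative of $\varphi_1$ is absolutely continuous, and
$n_+/n_-\ge\kappa^{-2}$ gives
\[
 \varphi_1''(r)\ge4\ln|1-\kappa/r|+4\Lambda\,\mathbf 1_{r<\kappa},
\]
with equality for $r>\kappa$. On $(0,\kappa/2]$ this is at least
$4\Lambda$. For $r\ge\kappa/2$, direct integration gives
$\int_{\kappa/2}^r\ln|1-\kappa/u|\,du\ge-\kappa[2+\ln_+(r/\kappa)]$,
where $\ln_+=\max\{\ln,0\}$. Consequently, for
$\kappa/2\le r\le\sqrt\kappa$ and small $\kappa$,
\[
 \varphi_1'(r)-\varphi_1'(\epsilon)
 \ge4\Lambda\bigl(\min\{r,\kappa\}-\epsilon\bigr)
 -4\kappa\bigl[2+\ln_+(r/\kappa)\bigr]\ge\kappa\Lambda .
\]
Integrating from $\epsilon$ gives $\varphi_1^\flat\ge\Lambda h/2$ on
$[0,\sqrt\kappa]$. On $(\sqrt\kappa,2)$ we have
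$|\varphi_1^\flat|\le K\kappa\Lambda|d|\le K\sqrt\kappa\,\Lambda d^2$. On
$[2,4]$ we have $|\varphi_1''|\le K\kappa$. Equation~\eqref{eq:flat} now
gives the first bound in~\eqref{eq:three}.

\subsection{The second stage}

Since $\norm{\sM_mY_+^\circ}^2=\norm{Y_+^\circ}^2/6$, the drop is
$w\theta\,\cI(Y_+)$, and it vanishes at $Z^\circ$. The operator $Y_+$ is
supported in $A\otimes\operatorname{supp}\sigma_R$, so
Lemma~\ref{lem:measure} applies to it. The linear map
$\alpha^{-1}(\mathrm{id}+\frac\epsilon{1-\epsilon}\sE)$ has norm at most
$2$, sends $U$ to $Z$, and sends $\cM_0$ into $\cM$. Therefore
\[
 \delta\le2\dist(U,\cM_0)\le2\dist(Y_+,\cM_0)+2\norm\Theta ,
\]
and $\delta^2\le576\,\cI(Y_+)+KN$. For small $\kappa$ this gives the
second bound in~\eqref{eq:three}.

\subsection{The third stage}

We break the stage into three steps. We will show that each drop is at
least its reference value minus
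\begin{equation}\label{eq:third}
 K\sum_{V=X,X'}\Bigl(\norm{V-V^\circ}^2
 +\varsigma\norm{\Pi(V-V^\circ)}\Bigr).
\end{equation}
Here $(X,X')$ is the pair being processed and $\varsigma$ is its scale:
$\sqrt\kappa$ for the first pair in~\eqref{eq:pairs}, and $\kappa$
otherwise. For the first pair, the projections vanish by~\eqref{eq:orth}
and the squared norms are $O(\kappa\delta^2)$. In the other cases
use~\eqref{eq:orth} and~\eqref{eq:Yminus}, noting that $\sE$ commutes with
$\Pi$. So~\eqref{eq:third} is always at most $KN$, which gives the last
bound in~\eqref{eq:three}.

A bounded multiple of $\norm X^2$ or $\norm{X'}^2$ differs from its
reference value by at most~\eqref{eq:third}. For the other terms we use
Lemma~\ref{lem:expand}. The gradients in~\eqref{eq:expand} are
$O(\varsigma)$ by homogeneity. It remains to check smoothness, and to
check that the linear term pairs $X-X^\circ$ and $X'-X'^\circ$ only with
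elements of $\cV$.

\paragraph{Separating the twirl.}
Here $X=\sE Y_-$ and $X'=Y_--\sE Y_-$; we suppress the factor $w$ in the
drop. Since $\Tr X's'(X)=0$, Eqs.~\eqref{eq:P2} and~\eqref{eq:P3} give the
drop as
\[
 \int\bigl[s(x+y)-s(x)-s(y)-y\,s'(x)\bigr]\,d\nu_{X,X'}
 +\norm X^2\ln\tfrac43+\norm{X'}^2\ln4 .
\]
The reference directions are $(1,-1)$ and $(3,1)$, with
$J_i=\Phi\otimes J$ and $(I-\Phi)\otimes J$, both in $\cV$. The only term
that is not smooth there is $s(x+y)$ at the first direction. It is
nonnegative on the part $|x+y|<1/2$ of the circle, and we delete it on
that part. This lowers the integral without changing its reference value,
and Lemma~\ref{lem:expand} applies to the result.

\paragraph{Passing to components.}
Now let $(X,X')$ be a pair from~\eqref{eq:pairs}. Replacing $X$ by three
copies of $X_{[0]}/\sqrt3$ has drop $\norm X^2\ln2$. To replace $X'$ by
its three components, put $B_j=P_j\otimes X'_{[j]}/\sqrt2$, so that
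$X'=\sum_jB_j$. Since $s'$ is odd, $s'(B_j)$ has the form
$P_j\otimes(\cdot)$, and $\Tr X's'(B_j)=\Tr B_js'(B_j)$. Using
$xs'(x)=2s(x)-2x^2$ and~\eqref{eq:P3},
\[
 \sS(X')-\sum_j\sS(B_j)
 =\frac12\sum_j\Tr\bigl[B_js'(X')-X's'(B_j)\bigr]
 =\sum_j\int xy\ln\frac{y^2}{x^2}\,d\nu_{X',B_j}.
\]
The drop is this expression plus $\norm{X'}^2\ln6$. The reference
operators $v(4\Phi-I)\otimes J$ and $vP_j\otimes\tilde P_j\otimes J$ are
diagonal in the Bell basis of $A\tilde A$, with directions $v(3,1)$,
$v(-1,1)$, and $v(-1,-1)$. No two are opposite, and the integrand is
smooth near them. The total linear term is a combination of the three
numbers $\langle P_j\otimes\tilde P_j\otimes J,\,X'-X'^\circ\rangle$. Their
coefficients agree by cyclic symmetry in $j$, and
$\sum_{j\ge1}P_j\otimes\tilde P_j\otimes J\in\cV$.

\paragraph{Mixing and separating signs.}
For each $j$, the pair $(X_{[0]}/\sqrt3,\,X'_{[j]})$, with coordinates
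$(x,y)$, is replaced by the positive and negative parts of
$(x\pm y)/\sqrt2$. For the third pair in~\eqref{eq:pairs}, $X=0$ and the
three drops sum to $\norm{X'}^2\ln2$. For the other two pairs, the
constants $Q_{ij}$ cancel by the parallelogram law. The drop is the
integral of
\[
 s(x)+s(y)-s\Bigl(\frac{x+y}{\sqrt2}\Bigr)-s\Bigl(\frac{x-y}{\sqrt2}\Bigr)
\]
plus a combination of $x^2$, $y^2$, $(x\pm y)_+^2$, and $(x\pm y)_-^2$.
The coefficients are logarithms of ratios of reference norms, and they
are bounded by~\eqref{eq:uv}. The reference directions are
$(u/\sqrt3,\pm v)$, with $J_\pm=\frac12(I\pm\tilde P_j)\otimes J$.
By~\eqref{eq:uv} they are not opposite, and they stay away from the lines
$x=0$, $y=0$, and $x=\pm y$. So Lemma~\ref{lem:expand} applies. The
integrand is even in $y$ and independent of $j$. The linear terms
therefore sum to a combination of
$\langle I\otimes J,\,X-X^\circ\rangle$ and
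$\langle(4\Phi-I)\otimes J,\,X'-X'^\circ\rangle$, as required. This
completes the proof of Lemma~\ref{lem:drop}.

\section{Proof of Lemma~\ref{lem:leak}}\label{app:leak}

Define the seminorms $\norm V_k=\norm{G_k^{1/2}V}$ and, for $V$ on $AR$,
$\norm V_{mk}=\norm{(F_m\otimes G_k)^{1/2}V}$. Then $p_k=\norm Z_k^2$ and
$\pi_{yk}=\norm{V_y}_k^2$. Terms with a vanishing denominator are omitted
below. We first bound the Hellinger sums
\[
 \mathcal H_y=\sum_k\bigl(\norm{V_y}_k-\sqrt{q_yp_k}\bigr)^2 .
\]

\subsection{The bias of the removed qubit}

For Hermitian $V$ on $AR$, put
\[
 \zeta(V)^2=\sum_{m,k}\Bigl(\norm V_{mk}-\frac{\norm V_k}{\sqrt6}\Bigr)^2,
 \qquad\beta_{jk}(V)=\Tr[(P_j\otimes G_k)V^2].
\]
Relative entropy dominates squared Hellinger distance, so
$\zeta(Z)^2\le\cR(G)$. The triangle inequality gives
$|\zeta(V)-\zeta(V')|\le2\norm{V-V'}$. Since
$6\norm V_{mk}^2=\norm V_k^2\pm\beta_{jk}(V)$,
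\begin{equation}\label{eq:zeta}
 \zeta(V)^2\asymp\sum_{j,k}\frac{\beta_{jk}(V)^2}{\norm V_k^2},
\end{equation}
where $\asymp$ means equality up to absolute constant factors.

Let $g_k=\Tr[G_k(I_{\tilde A}\otimes J^2)]$,
$g_{jk}=\Tr[G_k(\tilde P_j\otimes J^2)]$, and
$\zeta_0^2=\sum_{j,k}g_{jk}^2/g_k$. An operator of the form~\eqref{eq:M}
with real $x,y$ has $\norm V_k^2=\frac12(x^2+3y^2)g_k$ and
$\beta_{jk}=\frac12(x^2-y^2)g_{jk}$. Hence
$\zeta(Z^\circ)\asymp\zeta_0\asymp\zeta(L^\circ)$, and
\begin{equation}\label{eq:zeta0}
 \zeta_0+\zeta(L)\le K\bigl(\zeta(Z)+\delta\bigr).
\end{equation}
For $U=\alpha[(1-\epsilon)T+L]$, the identity $\beta_{jk}(T)=0$ gives
\[
 \beta_{jk}(U)=\alpha^2\bigl[(1-\epsilon)\beta_{jk}(Z)
 +\epsilon\,\beta_{jk}(L)\bigr].
\]
Also $\norm{aT+bL}_k^2=a^2\norm T_k^2+b^2\norm L_k^2$, so
$2\norm U_k^2\ge\norm Z_k^2\ge\norm L_k^2$. By~\eqref{eq:zeta}
and~\eqref{eq:zeta0}, $\zeta(U)\le K(\zeta(Z)+\epsilon\delta)$. Together
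with~\eqref{eq:Theta}, this gives
\begin{equation}\label{eq:zetaY}
 \zeta(Y_+)^2\le K\bigl(\cR(G)+N\bigr).
\end{equation}

\subsection{The side and main outputs}

A side output at the reference is a multiple of
$(I\pm\tilde P_j)\otimes J$, so
$\norm{V_y^\circ}_k^2=q_y\norm{Z^\circ}_k^2(1\pm g_{jk}/g_k)$. Moreover,
$\norm{V_y-V_y^\circ}^2\le KN$ by~\eqref{eq:Yminus} and the Lipschitz
property of positive parts. The triangle inequality,
\eqref{eq:zeta0}, and $q_y\le K\kappa$ give
\begin{equation}\label{eq:side}
 \mathcal H_y\le K\bigl(\norm{V_y-V_y^\circ}^2+q_y\zeta_0^2+q_y\delta^2\bigr)
 \le K\bigl(\kappa\,\cR(G)+N\bigr)\qquad(y\text{ a side output}).
\end{equation}

Let $q_+=1-O(\kappa)$ be the total reference weight of the main outputs.
By~\eqref{eq:split},
\[
 w\norm{Y_+}_k^2-q_+p_k=-\sum_{y\text{ side}}\bigl(\norm{V_y}_k^2-q_yp_k\bigr).
\]
Factor the differences of squares and use $\norm{V_y}_k\le\sqrt{p_k}$. This
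gives
\[
 \sum_k\bigl(\sqrt w\norm{Y_+}_k-\sqrt{q_+p_k}\bigr)^2
 \le K\sum_{y\text{ side}}\mathcal H_y .
\]
The unmeasured main output has $q_y=(1-\theta)q_+$. The six measured ones
have $q_y=\theta q_+/6$ and $\norm{V_y}_k=\sqrt{w\theta}\,\norm{Y_+}_{mk}$.
Hence, by~\eqref{eq:zetaY} and~\eqref{eq:side},
\begin{equation}\label{eq:mainout}
 \sum_{y\text{ main}}\mathcal H_y
 \le2\theta\,\zeta(Y_+)^2+K\sum_{y\text{ side}}\mathcal H_y
 \le K\bigl((\theta+\kappa)\cR(G)+N\bigr).
\end{equation}

\subsection{From Hellinger distance to relative entropy}

Taylor's formula in the variable $\sqrt{x/x'}$ gives
\[
 x\ln\frac x{x'}-x+x'\le\Bigl(2+\ln_+\frac x{x'}\Bigr)
 \bigl(\sqrt x-\sqrt{x'}\bigr)^2 .
\]
Take $x=\pi_{yk}$ and $x'=q_yp_k$, and sum over $y$ and $k$. The left side
sums to $\chi(G)+D(\pi\Vert q)$. For a main output, $x/x'\le6/q_+\le K$,
because $w\norm{Y_+}_k^2\le p_k$. For a side output,
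$x/x'\le1/q_y\le K\kappa^{-2}$. Thus~\eqref{eq:side}
and~\eqref{eq:mainout} give
\[
 \chi(G)\le K(\theta+\kappa\Lambda)\,\cR(G)+K\Lambda N .
\]
Finally, apply the same estimates to the trivial POVM $\{I\}$. Each side
output is a $K$-Lipschitz function of $Z$, and $\delta\le\kappa^2$. So
$\norm{V_y}\le\norm{V_y^\circ}+K\delta\le K\sqrt{q_y}$, and all ratios
$x/x'$ are now bounded. Therefore
\[
 D(\pi\Vert q)\le K(\theta+\kappa)\,\cR(\{I\})+KN .
\]
Data processing gives $\cR(\{I\})\le\cR(G)$, which completes the proof of
Lemma~\ref{lem:leak}.

\end{document}
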